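# A Short Proof of Orthogonalization via Covariance for Heavy-Tailed ICA

Claude

*Autonomous unpublished manuscript*

## Abstract

In Independent Component Analysis (ICA) one observes samples of $X=AS$, where $S$ has independent coordinates, and tries to recover the matrix $A$. Anderson, Goyal, Nandi and Rademacher proved that the empirical covariance matrix of $X$ approximately orthogonalizes the columns of $A$ even when the sources have infinite variance. Their proof rests on a quantitative law of large numbers for variables with a finite $(1+\gamma)$-moment. This note has two contributions:

(1) A short, self-contained proof of their theorem. After the sample of each source is scaled to unit length, a sign flip does the work of the heavy-tailed law of large numbers.

(2) A stronger statement, from the same proof. The $(1+\gamma)$-moment hypothesis is dropped, and the number of samples is quadratic in the dimension, where the earlier bound had degree $12/\gamma$.

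## 1 Introduction

An *ICA model* is a random vector $X=AS$, where the *mixing matrix* $A\in\mathbb R^{n\times n}$ is invertible and the *sources* $S_1,\dots,S_n$ are independent. The model is *symmetric* if each $S_i$ has the same law as $-S_i$. Algorithms for recovering $A$ often begin with *orthogonalization*: they look for a matrix $B$ such that $BA$ has orthogonal columns. Given i.i.d. samples $x^{(1)},\dots,x^{(N)}$ of $X$, the usual choice is

$$
B=\tilde\Sigma^{-1/2},\qquad \tilde\Sigma=\frac1N\sum_{k=1}^N x^{(k)}{x^{(k)}}^T .
$$

If some source has infinite variance, then $\tilde\Sigma$ has no finite limit, and the usual justification of this choice fails.

Chen and Bickel [CB05] found that the choice can still be effective in certain heavy-tailed cases. Anderson, Goyal, Nandi and Rademacher [AGNR17, Theorem 5] then proved a general finite sample guarantee (see also [And17, Theorem 2.7.1]). Symmetry is a standing assumption of their paper, and their theorem assumes in addition that for some $M,t,p>0$, some $\gamma\in(0,1)$ and every $i$,

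$$
\text{(a) } \mathbb E|S_i|^{1+\gamma}\le M,\qquad
\text{(b) } \mathbb E|S_i|=1,\qquad
\text{(c) } \Pr(|S_i|\ge t)\ge p .
$$

It says that for $\epsilon,\delta\in(0,1)$ and $N\ge\operatorname{poly}(n,M,1/p,1/t,1/\epsilon,1/\delta)$, with probability at least $1-\delta$ there is a matrix $D=\operatorname{diag}(d_1,\dots,d_n)$ with

$$
\|(BA)^TBA-D\|_2\le\epsilon,\qquad 0<d_i,\ 1/d_i\le\max\{2/(pt^2),\,N^4\}. \tag{1}
$$

The main step of their proof shows that the empirical averages of the products $S_iS_j$, $i\ne j$, are small. These products may have infinite variance, so the step imports a quantitative law of large numbers from [AGNR15]. A Chernoff bound and a perturbation lemma for matrix inverses then carry the estimate over to $(BA)^TBA$. For fixed $p$, $t$ and $\gamma$, the resulting sample size is of order $(n^4M^2/(\epsilon^2\delta))^{3/\gamma}$. We know of no other proof of the theorem.

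**Our contributions.** We prove the theorem from Markov's and Chebyshev's inequalities and elementary linear algebra.

*Normalizing first.* View the $N$ observations of each source as a vector in $\mathbb R^N$, and consider the cosines between these vectors in place of their inner products. By symmetry each cosine has mean square at most $1/N$, whatever the tails (Lemma 1). This removes the heavy-tailed law of large numbers, and with it hypothesis (a). It also removes the perturbation lemma: the matrix of cosines is compared with the identity, so it can be inverted one eigenvalue at a time.

*Consequences.* For fixed $p$ and $t$, a sample of size $O(n^2/(\epsilon^2\delta))$ suffices (Theorem 2). The proof also bounds the angles between the columns of $BA$ with no moment assumption at all (Corollary 3). An aside in [AGNR17] mentions that symmetry may be replaced by mean zero, and Section 4 gives a separate short argument for that variant.

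*What is borrowed.* The reduction to the empirical second moments of the sources, the choice of $D$, and the way (b) and (c) are used to bound $D$ follow [AGNR17]. The calculation in Lemma 1 is also known. For centered correlation coefficients it goes back to Pitman [Pit37], and Efron [Efr69] studied self-normalized sums through sign symmetry. It is a basic step in the moment method for heavy-tailed sample correlation matrices ([HM18], [HY20, Section 3.2]). The sum of squared cosines is, up to an additive constant, Schott's statistic [Sch05], and its mean for symmetric regularly varying data is recorded in [CPW26, Proposition 2.2]. What we add is the observation that this calculation replaces the hard step of the orthogonalization theorem.

## 2 Preliminaries

For a matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. For a vector, $\|\cdot\|_1$ and $\|\cdot\|_2$ are the usual norms. The sources need not have densities.

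Let $s^{(k)}=A^{-1}x^{(k)}$ be the unobserved samples of $S$. For each source put

$$
v_i=\bigl(s_i^{(1)},\dots,s_i^{(N)}\bigr)\in\mathbb R^N,\qquad u_i=v_i/\|v_i\|_2,
$$

with $u_i=0$ if $v_i=0$. The vectors $v_1,\dots,v_n$ are independent, and each has i.i.d. coordinates. Define symmetric $n\times n$ matrices $L$, $R$ and a number $\Delta\ge0$ by

$$
L_{ij}=\frac1N\langle v_i,v_j\rangle,\qquad R_{ij}=\langle u_i,u_j\rangle,\qquad \Delta^2=\sum_{i\ne j}R_{ij}^2 .
$$

Then $\tilde\Sigma=ALA^T$. If no $v_i$ is zero, set $d_i=1/L_{ii}$ and $D=\operatorname{diag}(d_1,\dots,d_n)$, so that $R=D^{1/2}LD^{1/2}$. If moreover $R$ is positive definite, then so are $L$ and $\tilde\Sigma$. In that case $B$ exists, and

$$
(BA)^TBA=A^T\tilde\Sigma^{-1}A=L^{-1}=D^{1/2}R^{-1}D^{1/2}. \tag{2}
$$

## 3 A short analysis of empirical covariance

### 3.1 Orthogonalization via covariance

By (2), we need $R$ to be close to the identity and $D$ to be bounded. The first requirement follows from symmetry and independence.

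**Lemma 1.** *In every symmetric ICA model, $\mathbb E\,\Delta^2\le n^2/N$.*

*Proof.* Changing the sign of one coordinate of $v_i$ preserves its law and its length. Hence $\mathbb E(u_{ik}u_{il})=0$ for $k\ne l$. The $N$ coordinates of $u_i$ are identically distributed and their squares sum to at most $1$, so $\mathbb E\,u_{ik}^2\le 1/N$. For $i\ne j$, independence gives

$$
\mathbb E\,R_{ij}^2=\sum_{k,l}\mathbb E(u_{ik}u_{il})\,\mathbb E(u_{jk}u_{jl})\le N\cdot\frac1{N^2}=\frac1N .
$$

Sum over the pairs $i\ne j$. $\square$

The next theorem contains [AGNR17, Theorem 5]. It omits hypothesis (a), its sample size is an explicit polynomial, and its conclusion implies (1).

**Theorem 2 (Orthogonalization via covariance).** *Let $X=AS$ be a symmetric ICA model, and let $t,p>0$. Suppose that every source satisfies*

*(b) $\mathbb E|S_i|=1$, and*

*(c) $\Pr(|S_i|\ge t)\ge p$.*

*Let $\epsilon,\delta\in(0,1)$ and*

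$$
N\ \ge\ \frac1\delta\left[n^2\Bigl(1+\frac{2}{pt^2\epsilon}\Bigr)^2+\frac{5n}{p}\right].
$$

*Then, with probability at least $1-\delta$, the matrices $B=\tilde\Sigma^{-1/2}$ and $D$ are defined, and*

$$
\|(BA)^TBA-D\|_2\le\epsilon,\qquad N^{-3}\le d_i\le \frac{2}{pt^2}\quad\text{for all } i .
$$

*Proof idea.* Lemma 1 puts all eigenvalues of $R$ near $1$, and therefore all eigenvalues of $R^{-1}$ too. Hypotheses (c) and (b) bound $d_i$ from above and from below. $\square$

*Proof.* Put $\kappa=2/(pt^2)$ and $\theta=\epsilon/(\kappa+\epsilon)<1$. By Lemma 1 and Markov's inequality,

$$
\Pr(\Delta>\theta)\le\frac{n^2}{\theta^2N}. \tag{3}
$$

Let $K_i$ be the number of coordinates of $v_i$ with absolute value at least $t$, so that $L_{ii}\ge t^2K_i/N$. It is binomial, with mean $\mu_i\ge pN$ by (c) and variance at most $\mu_i$. By Chebyshev's inequality,

$$
\Pr(L_{ii}<1/\kappa)\le\Pr(K_i<\mu_i/2)\le\frac4{\mu_i}\le\frac4{pN}. \tag{4}
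$$

Also $L_{ii}\le\|v_i\|_1^2/N$, and $\mathbb E\|v_i\|_1=N$ by (b). By Markov's inequality,

$$
\Pr(L_{ii}>N^3)\le\Pr(\|v_i\|_1>N^2)\le\frac1N. \tag{5}
$$

Since $p\le1$, the events in (3)–(5), taken over all $i$, have total probability at most $(n^2/\theta^2+5n/p)/N\le\delta$.

Suppose that none of them occurs. Then $N^{-3}\le d_i\le\kappa$ for all $i$. The diagonal entries of $R$ equal $1$, so $\|R-I\|_2\le\|R-I\|_F=\Delta\le\theta$. Thus every eigenvalue $\lambda$ of $R$ lies in $[1-\theta,1+\theta]$. In particular it is positive and satisfies $|1/\lambda-1|\le\theta/(1-\theta)$. By (2),

$$
\|(BA)^TBA-D\|_2=\bigl\|D^{1/2}(R^{-1}-I)D^{1/2}\bigr\|_2\le\kappa\,\frac{\theta}{1-\theta}=\epsilon. \qquad\square
$$

This completes the proof of the theorem of [AGNR17]. The rest of the note treats two variants.

### 3.2 Angles, without moments

Heavy tails can make some $d_i$ much smaller than $\epsilon$. The additive bound in (1) then says little about the directions of the corresponding columns of $BA$. Identity (2) controls the angles directly, even for sources with no mean, such as Cauchy sources.

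**Corollary 3.** *Let $X=AS$ be a symmetric ICA model with $\Pr(S_i=0)=0$ for all $i$. Let $\epsilon,\delta\in(0,1)$ and $N\ge 9n^2/(\epsilon^2\delta)$. With probability at least $1-\delta$, the matrix $B$ is defined and the cosine of the angle between any two distinct columns of $BA$ has absolute value at most $\epsilon$.*

*Proof.* Almost surely no $v_i$ is zero. By Lemma 1 and Markov's inequality, $\Delta\le\epsilon/3$ with probability at least $1-\delta$. As in the previous proof, $R$ is then positive definite and $\|R^{-1}-I\|_2\le\epsilon/(3-\epsilon)\le\epsilon/2$. By (2), the cosine between columns $i$ and $j$ is

$$
\frac{(R^{-1})_{ij}}{\sqrt{(R^{-1})_{ii}\,(R^{-1})_{jj}}} .
$$

The numerator has absolute value at most $\epsilon/2$, and the denominator is at least $1/2$. $\square$

## 4 Centered sources, without symmetry

Hypotheses (a)–(c) do not imply (1) without some form of centering. For example, let $n=2$ and let both sources be uniform on $[0,2]$. Then $L$ converges almost surely to $\begin{pmatrix}4/3&1\\1&4/3\end{pmatrix}$, whose inverse has off-diagonal entry $-9/7$.

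Any ICA model can be made symmetric by subtracting an independent copy, as in [AGNR15, AGNR17]. If the sources have mean zero and satisfy (a), the samples can also be used unchanged. Symmetry entered the proof of Theorem 2 only through (3), so only that estimate needs a substitute. We obtain one by the standard symmetrization argument for moment inequalities of von Bahr–Esseen type [vBE65].

**Proposition 4 (Centered sources).** *Let $X=AS$ be an ICA model whose sources have mean zero and satisfy (a)–(c). Let $\epsilon,\delta\in(0,1)$, $\kappa=2/(pt^2)$ and $\theta=\epsilon/(\kappa+\epsilon)$. The conclusion of Theorem 2 holds whenever*

$$
N\ge\max\left\{\frac{10n}{p\delta},\ \Bigl(\frac{4\kappa n^2M^2}{\theta\delta}\Bigr)^{1+1/\gamma}\right\}.
$$

*Proof.* Put $q=1+\gamma$ and fix $i\ne j$. The variables $Z_k=s_i^{(k)}s_j^{(k)}$ are i.i.d. with mean zero and $\mathbb E|Z_k|^q\le M^2$. Let $(Z_k')$ be an independent copy of $(Z_k)$. The differences $W_k=Z_k-Z_k'$ are independent and symmetric, and $\mathbb E|W_k|^q\le2^qM^2$. We have

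$$
\mathbb E\Bigl|\sum_k Z_k\Bigr|
\le\mathbb E\Bigl|\sum_k W_k\Bigr|
\le\mathbb E\Bigl(\sum_k W_k^2\Bigr)^{1/2}
\le\mathbb E\Bigl(\sum_k |W_k|^q\Bigr)^{1/q}
\le2(NM^2)^{1/q}.
$$

The first and last steps use Jensen's inequality. The second is Cauchy–Schwarz over the independent signs of the $W_k$, given their absolute values. The third holds because $q\le2$.

By (a) and (b) we have $M\ge1$, so $\mathbb E|L_{ij}|\le2M^2N^{-\gamma/q}$. Markov's inequality now gives $\kappa\sum_{i\ne j}|L_{ij}|\le\theta$ with probability at least $1-\delta/2$. By (4) and (5), with probability at least $1-\delta/2$ we have $N^{-3}\le d_i\le\kappa$ for all $i$. When both events occur,

$$
\Delta\le\sum_{i\ne j}\sqrt{d_id_j}\,|L_{ij}|\le\theta,
$$

and the last paragraph of the proof of Theorem 2 applies unchanged. $\square$

## References

[AGNR15] J. Anderson, N. Goyal, A. Nandi and L. Rademacher. Heavy-tailed independent component analysis. *FOCS*, 2015. arXiv:1509.00727.

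[AGNR17] J. Anderson, N. Goyal, A. Nandi and L. Rademacher. Heavy-tailed analogues of the covariance matrix for ICA. *AAAI*, 2017. arXiv:1702.06976. Theorem numbers refer to the arXiv version.

[And17] J. Anderson. *Geometric Methods for Robust Data Analysis in High Dimension.* PhD thesis, The Ohio State University, 2017. arXiv:1705.09269.

[CB05] A. Chen and P. J. Bickel. Consistent independent component analysis and prewhitening. *IEEE Transactions on Signal Processing*, 53(10):3625–3632, 2005.

[CPW26] H. Chen, G. Pan and C. Wang. Phase transition of Schott's statistic for high-dimensional heavy-tailed data. arXiv:2606.12943, 2026.

[Efr69] B. Efron. Student's $t$-test under symmetry conditions. *Journal of the American Statistical Association*, 64:1278–1302, 1969.

[HM18] J. Heiny and T. Mikosch. Almost sure convergence of the largest and smallest eigenvalues of high-dimensional sample correlation matrices. *Stochastic Processes and their Applications*, 128:2779–2815, 2018. arXiv:2001.11459.

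[HY20] J. Heiny and J. Yao. Limiting distributions for eigenvalues of sample correlation matrices from heavy-tailed populations. arXiv:2003.03857, 2020.

[Pit37] E. J. G. Pitman. Significance tests which may be applied to samples from any populations. II. The correlation coefficient test. *Supplement to the Journal of the Royal Statistical Society*, 4:225–232, 1937.

[Sch05] J. R. Schott. Testing for complete independence in high dimensions. *Biometrika*, 92:951–956, 2005.

[vBE65] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Annals of Mathematical Statistics*, 36:299–303, 1965.
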